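# ON THE BOUNDEDNESS OF GIRSANOV PARTICLE FILTER WEIGHTS OVER A CLASS OF DRIFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the weights of the Girsanov theorem based particle filter depend on the drift. The state dimension is $n\ge2$, the diffusion matrix is constant and invertible, the drifts are locally Lipschitz with linear growth, and time is not discretized. The drift is perturbed within a ball of bounded vector fields whose gradients are bounded and have a concave modulus of continuity $\omega$. We prove that the likelihood ratio of a simulated path is almost surely bounded over the ball if and only if

$$\int_0^{1/2}\frac{\omega(r)}{r}\,dr<\infty\quad(n\ge3),\qquad \int_0^{1/2}\frac{\omega(r)}{r\log(1/r)}\,dr<\infty\quad(n=2).$$

If the integral converges and the nominal drift is bounded, a single path-dependent importance process gives point-wise bounded weights for the whole ball. If it diverges, as it does for the Lipschitz ball, no such process exists. An arbitrarily small smooth perturbation, chosen after seeing the random numbers, then collapses the filter onto any prescribed particle path, provided that the measurement densities are positive.

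***Index Terms*—** Girsanov theorem, particle filter, bounded weights, stochastic current, Dini condition

## 1. INTRODUCTION

This article concerns the particle filter of Särkkä and Sottinen [1] for the model

$$dX(t)=f(X(t),t)\,dt+L\,dB(t),\qquad y_k\sim\rho_k(y_k\mid X(t_k)),\quad k=1,\dots,M, \tag{1}$$

where $X(t)\in\mathbb R^n$ and $L$ is constant and invertible. The filter simulates an importance process with another drift and weights the paths by their Girsanov likelihood ratios. These weights are in general unbounded, which puts them outside the classical $L_p$ theory [2]. Särkkä and Moulines [3] therefore prove convergence from a moment condition of the kind introduced in [4]. In an Ornstein–Uhlenbeck example they chart the models that a given importance process can serve.

We ask the corresponding question for point-wise bounds. *Can an importance process be chosen once so that the weights are bounded for all drifts near $f$?* We also ask whether a small change of the drift causes a small change of the output when the random numbers are held fixed, as they often are when a drift is fitted by simulation. For $n=1$, Itô's formula removes the stochastic integral, as in exact simulation [5], and one bounded derivative suffices (Section 6). For $n\ge2$ both questions reduce to whether the map $u\mapsto\int u(B)\cdot dB$ is bounded along a single Brownian path.

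Rough path theory shows that it is bounded on $C^{1+\varepsilon}$ for every $\varepsilon>0$ [6]. The theory of stochastic currents gives bounds on Sobolev spaces with more than one derivative [7, 8], and the planar Green formula of [9] also assumes $C^{1+\varepsilon}$. To our knowledge, no necessary and sufficient condition was known, and the Lipschitz case had not been decided. We give an exact test on the modulus of continuity of $\nabla u$. For $n\ge3$ it is Dini's condition, whose sufficiency is what dyadic arguments would suggest. The main contributions are its necessity and the much weaker exact condition in the plane.

The lower bound builds a Lipschitz function scale by scale, as Ajtai, Komlós and Tusnády [10] did for random matchings. We control its gradient with a logarithmic barrier and a step rule borrowed from interior-point methods [11]. We also use greedy partitions in the manner of [12] and Shtarkov's normalized envelope of likelihoods [13].

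## 2. THE PARTICLE FILTER

After a linear change of variables we have $L=I$. Throughout, $f$ and the importance drift $g$ are Borel, and they are locally Lipschitz and of linear growth in $x$, uniformly in $t$. The measurements are fixed, and each $\rho_k$ is positive and bounded.

A *modulus* is a nondecreasing concave function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(1)=1$. In particular, $\omega(r)/r$ is nonincreasing. For $u:\mathbb R^n\to\mathbb R^n$ put

$$\|u\|_\omega=\|u\|_\infty+\|\nabla u\|_\infty+\sup_{x\ne y}\frac{|\nabla u(x)-\nabla u(y)|}{\omega(|x-y|)}. \tag{2}$$

On smooth fields, the choice $\omega\equiv1$ gives a norm equivalent to the bounded Lipschitz norm.

**Algorithm 1** (the filter of [1] for the drift $f+u$)**.** *Given the particles $x_{k-1}^{(i)}$, $i=1,\dots,N$:*

1. *Solve $dS^{(i)}=g(S^{(i)},t)\,dt+dB^{(i)}$ on $[t_{k-1},t_k]$, starting from $x_{k-1}^{(i)}$.*
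2. *With $h=f+u-g$ evaluated along $S^{(i)}$, compute*
$$z_k^{(i)}(u)=\exp\Big(\int_{t_{k-1}}^{t_k}h\cdot dB^{(i)}-\frac12\int_{t_{k-1}}^{t_k}|h|^2\,dt\Big).$$
3. *Normalize the weights $z_k^{(i)}(u)\,\rho_k(y_k\mid S^{(i)}(t_k))$ to obtain $\tilde w_k^{(i)}$.*
4. *Set $x_k^{(i)}=S^{(m)}(t_k)$, where $m$ is the least index with $\sum_{l\le m}\tilde w_k^{(l)}\ge U_k^{(i)}$.*

The initial particles, the Brownian motions and the uniform variables $U_k^{(i)}\in(0,1)$ are independent. They, and $g$, are the same for all $u$.

For $\mathbf i=(i_1,\dots,i_M)$, let $S^{\mathbf i}$ be the importance path that starts at $x_0^{(i_1)}$ and is driven by $B^{(i_k)}$ on the $k$th interval. Whatever $u$ is, the algorithm uses only segments of these $N^M$ paths.

## 3. PATHWISE INTERPRETATION

Let $Q_x^u$ be the path law over one interval of the signal with drift $f+u$ started at $x$. For a segment $S$,

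$$\frac{z(u)}{z(0)}=\frac{dQ_x^u}{dQ_x^0}(S)=\exp\Big(T(u)-\int\big(u\cdot f+\tfrac12|u|^2\big)\,dt\Big),\qquad T(u)=\int u(S)\cdot dS. \tag{3}$$

Given its starting point, the law of $S$ is equivalent to Wiener measure. Almost sure statements about $T$ can therefore be checked for $S=B$. We may take the interval to be $[0,1]$, since Brownian scaling changes (2) only by bounded factors.

Write $\omega_j=\omega(2^{-j})$ and

$$I(\omega)=\sum_{j\ge1}\theta_j\,\omega_j,\qquad \theta_j=\begin{cases}1/j,&n=2,\\ 1,&n\ge3.\end{cases} \tag{4}$$

This sum is comparable to the integral in the abstract. The factors $\theta_j$ come from occupation times. If $H$ is a closed cube or ball of diameter comparable to $2^{-j}$, then integrating the Gaussian density gives

$$\mathrm E_x\int_0^1 1_H(B(t))\,dt\asymp 4^{-j}/\theta_j,\qquad x\in H,\ j\ge1. \tag{5}$$

We need a version of $T(u)$ defined for all $u$ at once. Take a compactly supported $C^2$ orthonormal wavelet basis, rescaled so that its elements have the form $\psi_\lambda(x)=\psi^e(2^jx-m)$. Index them by $\lambda\in\Lambda_j$, $j\ge0$, with the scaling functions included in $\Lambda_0$, and put $u_\lambda=2^{jn}\int u\psi_\lambda$. We use these standard facts [14]:

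- $\sum_{\lambda\in\Lambda_j}\psi_\lambda^2\le C$.
- The expansion of a bounded Lipschitz function converges uniformly.
- The wavelets with $j\ge1$ annihilate affine functions and satisfy

$$\sum_{j\ge1}2^{j(2-n)}\sum_{\lambda\in\Lambda_j}|v_\lambda|^2\le C\int|\nabla v|^2\,dx. \tag{6}$$

Define

$$T_t(u)=\lim_{m\to\infty}\sum_{j<2^m}\sum_{\lambda\in\Lambda_j}u_\lambda\cdot\xi_\lambda(t),\qquad \xi_\lambda(t)=\int_0^t\psi_\lambda(B)\,dB, \tag{7}$$

and $T=T_1$. Lemma 4 will show that if $I(\omega)<\infty$, this limit almost surely exists for all $u$ with $\|u\|_\omega<\infty$. The choice $\omega(r)=r$ shows that $T$ is always defined and continuous on $C_b^2$. For each fixed $u$ it equals the Itô integral almost surely. By continuity and separability, it almost surely vanishes on all $u\in C_c^\infty$ whose support misses the path.

We write $\|T\|=\sup\{|T(u)|:\|u\|_\omega\le1\}$, with $u$ restricted to $C_b^2$ when $I(\omega)=\infty$.

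## 4. BOUNDEDNESS THEORY

The first theorem is the integral test, and the second answers the two questions about the filter.

**Theorem 2.** *Let $B$ be a Brownian motion on $[0,1]$ in $\mathbb R^n$, $n\ge2$. There are constants $c,C>0$, depending only on $n$, such that for every modulus $\omega$*

$$c\,I(\omega)\le\mathrm E\|T\|\le C\,I(\omega). \tag{8}$$

1. *If $I(\omega)<\infty$, then $\mathrm E\,e^{s\|T\|}$ is finite for every $s$ and does not depend on $B(0)$.*
2. *If $I(\omega)=\infty$, then almost surely, for every open set $O$ met by the path,*
$$\sup\{T(u):u\in C_c^\infty(O),\ \|u\|_\omega\le1\}=\infty.$$

**Theorem 3.** *Under the assumptions of Section 2, let $n\ge2$ and fix $N$, $M$ and $K>0$.*

*If $I(\omega)<\infty$, the following hold.*

1. *Almost surely there is $\varepsilon>0$ such that every $u$ with $\|u\|_\omega\le\varepsilon$ gives the same resampled particles as $u=0$, and the weights differ by $O(\|u\|_\omega)$.*
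2. *If $f$ is bounded, there are a constant $C$ and an importance process $dS=g_t\,dt+dB$ such that $z_k(u)\le C$ almost surely, for every starting point and every $\|u\|_\omega\le K$. This process is a weak solution, and its drift $g_t$ is a predictable functional of the path that does not depend on $u$.*

*If $I(\omega)=\infty$, the following hold.*

3. *Almost surely, for every $\mathbf i$ and every $\varepsilon>0$, some $u\in C_c^\infty$ with $\|u\|_\omega\le\varepsilon$ makes Algorithm 1 return $x_k^{(i)}=S^{\mathbf i}(t_k)$ for all $i\le N$ and $1\le k\le M$.*
4. *For no starting point $x$ are there a probability measure $\Pi$ and a constant $C$ such that $Q_x^u\le C\,\Pi$ for all $u\in C_c^\infty$ with $\|u\|_\omega\le K$.*

The proofs use four lemmas, in which $c$ and $C$ depend only on $n$. A cube of level $j$ means a half-open dyadic cube of side $2^{-j}$.

**Lemma 4.** *If $I(\omega)<\infty$, then almost surely (7) converges uniformly over $\|u\|_\omega\le1$ and over bounded time intervals. The map $t\mapsto T_t$ is norm continuous, and $\mathrm E\sup_{t\le1}\|T_t\|\le C\,I(\omega)$.*

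*Proof.* We treat $[0,1]$; longer intervals change only the constants. Let $V_m$ be the number of cubes of level $m$ met by the path. By (5) and the strong Markov property, each such cube receives on average at least $c4^{-m}/\theta_m$ of the time in $[0,2]$. Hence

$$\mathrm EV_m\le C4^m\theta_m. \tag{9}$$

Divide the levels $j\ge1$ into blocks $J_m$. For $n\ge3$ let $J_m=\{m\}$, $m\ge1$. For $n=2$ let $J_m=\{m,\dots,2m-1\}$, $m=1,2,4,\dots$. In both cases $J_m$ has $1/\theta_m$ elements, and $2^{j(2-n)}$ is constant on it.

Let $\|u\|_\omega\le1$ and let $H$ be a cube of level $m$. The wavelets of levels $j\ge m$ whose supports meet $H$ are all supported in a fixed dilate of $H$. Subtract from $u$ its affine Taylor polynomial at a point of $H$, and multiply by a cutoff of scale $2^{-m}$ that equals one on this dilate. The resulting field $v$ has the same coefficients as $u$ on those wavelets, and $\int|\nabla v|^2\le C\omega_m^22^{-mn}$. So (6) gives

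$$\sum_{j\in J_m}\ \sum_{\lambda\in\Lambda_j:\ \operatorname{supp}\psi_\lambda\cap H\ne\emptyset}|u_\lambda|^2\le C\omega_m^24^{-m}.$$

Since $\xi_\lambda=0$ unless the path meets the support of $\psi_\lambda$, the Cauchy–Schwarz inequality yields

$$\sup_{t,u}\Big|\sum_{j\in J_m}\sum_{\lambda\in\Lambda_j}u_\lambda\cdot\xi_\lambda(t)\Big|\le C\omega_m2^{-m}V_m^{1/2}\Big(\sum_{j\in J_m}\sum_{\lambda\in\Lambda_j}\sup_t|\xi_\lambda(t)|^2\Big)^{1/2}.$$

By Doob's inequality the last double sum has expectation at most $C/\theta_m$. Together with (9), this bounds the expectation of the left side by $C\omega_m$. Level zero contributes at most $C$ in the same way, because $|u_\lambda|\le C$ there.

The sum of $\omega_m$ over the blocks is at most $C\,I(\omega)$, by Cauchy condensation when $n=2$. Also $I(\omega)\ge\omega_1\ge1/2$. This proves the convergence and the bound. Each block involves finitely many nonzero continuous processes $\xi_\lambda$, so the limit is norm continuous. □

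For the lower bound we use only fields $ve_1$ with $v$ scalar, and write $T(v)$ for $T(ve_1)$. Let $\nu$ be the occupation measure, $\nu(v)=\int_0^1v(B(t))\,dt$.

Fix nonzero smooth functions $W_0,\dots,W_n$ with disjoint compact supports in the open unit cube. Put $\varphi_l=\Delta W_l$, and scale the $W_l$ so that $|\varphi_l|$, $|\nabla\varphi_l|$ and $\|\nabla^2\varphi_l\|$ are at most one. For a cube $H$ of level $j$ with lower corner $x_H$, and for $a\in\mathbb R^{n+1}$, set

$$\varphi_{H,a}(x)=2^{-j}\sum_{l=0}^n a_l\,\varphi_l\big(2^j(x-x_H)\big),\qquad A_Ha=\big(T(\varphi_{H,a}),\ \nu(\nabla\varphi_{H,a})\big).$$

Thus $A_H$ is a square matrix of order $n+1$. Denote its least singular value by $\sigma(A_H)$. We call $H$ *good* if

$$\sigma(A_H)\ge\delta\sqrt{\theta_j}\,\nu(H), \tag{10}$$

and let $G_j$ be the union of the good cubes of level $j$.

**Lemma 5.** *Let $B(0)=0$. There are $\delta,c>0$ such that $\mathrm E\,\nu(G_j)\ge c$ for all sufficiently large $j$.*

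*Proof.* We first work at unit scale, with an argument of the type behind the limit theorems of [15]. Let $D\subset D'$ be the balls of radii $n$ and $2n$ concentric with the unit cube. A *visit* is a piece of path that begins on hitting $D$ and ends on leaving $D'$. Start on $\partial D$ and condition on there being at least $m$ visits, which is certain when $n=2$.

The return probability is the same from all points of $\partial D'$. Hence each of these visits, given the past, is still a Brownian motion stopped on $\partial D'$. Their starting points form a rotation invariant Markov chain on $\partial D$, which satisfies Doeblin's condition by Harnack's inequality. Let $A(m)$ and $\ell(m)$ be the matrix and the occupation time of the unit cube accumulated over the first $m$ visits.

Each $W_l$ vanishes near both ends of a visit. Itô's formula over a visit therefore gives

$$\int\partial_i\varphi_l(B)\,dt=-2\int\nabla\partial_iW_l(B)\cdot dB.$$

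So the entries of $A(m)$ are martingales in $m$, namely the Itô integrals of the fields

$$(\Delta W_l)e_1,\quad -2\nabla\partial_1W_l,\ \dots,\ -2\nabla\partial_nW_l,\qquad l=0,\dots,n.$$

These fields are linearly independent. As the supports are disjoint, it is enough to check this for one $l$. If $\alpha(\Delta W_l)e_1=\nabla(b\cdot\nabla W_l)$, the second coordinate gives $\partial_2(b\cdot\nabla W_l)=0$. Compact support then forces $b=0$, and hence $\alpha=0$.

Start the chain from its stationary law, which is uniform. The mean occupation density of a visit is then a positive constant on $D$. By the central limit theorem for stationary ergodic square-integrable martingale differences [16], $A(m)/\sqrt m$ converges in law to a Gaussian matrix. Its covariance is a positive multiple of the Gram matrix of the fields above, so it has a density and is almost surely invertible. By the ergodic theorem, $\ell(m)/m$ tends to a positive constant. Doeblin coupling makes both limits uniform over starting points on $\partial D$. Consequently, for every $\gamma>0$ there are $\delta_0>0$ and $m_0$ such that, for each $m\ge m_0$,

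$$\sigma(A(m))\ge\delta_0\sqrt m,\qquad \delta_0m\le\ell(m)\le m/\delta_0 \tag{11}$$

with conditional probability at least $1-\gamma$.

Now let $j$ be large, let $H\subset\{1\le|x|\le2\}$ be a cube of level $j$, and let $D_H\subset D_H'$ be the rescaled balls. The mean time spent in $D_H$ before time $1/4$ is at least $c2^{-jn}$. By (5), the path hits $D_H$ by that time with probability at least $c2^{j(2-n)}\theta_j$.

We claim that, given this hit, the following event has probability bounded below: the number $m$ of visits in $[0,1]$ is comparable to $1/\theta_j$, all of them are completed, and the rescaled form of (11) holds.

For $n\ge3$ take $\gamma=1/2$. With probability bounded below, there are exactly $m_0$ visits in all and (11) holds. By scaling, the probability that the last visit ends more than $1/4$ after the hit tends to zero as $j\to\infty$. This proves the claim for $n\ge3$.

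For $n=2$ we use the following fact [17]. A planar Brownian motion started at distance $2r$ from a point avoids the disc of radius $r$ about that point during time $s\ge2r^2$ with probability comparable to $1/\log(s/r^2)$. Thus the first $2j$ gaps between visits are all shorter than $j^{-2}$ with probability at least $(1-C/j)^{2j}$. The first $2j$ visits have total mean duration $O(j4^{-j})$. So with probability at least some $c_1>0$, they are completed within time $1/4$ of the hit.

Take $\gamma=c_1/2$. For $j\le m\le2j$, consider the event that $m$ visits are completed within that time, that (11) holds, and that the next gap is longer than one. Its probability is at least $(c_1/2)\,c/j$. These events are disjoint, and summing over $m$ proves the claim.

Both $A_H$ and $\nu(H)$ scale by $4^{-j}$. On the event of the claim we therefore have $\sigma(A_H)\ge\delta_0^2m^{-1/2}\nu(H)$ and $\nu(H)\ge c4^{-j}/\theta_j$. The first inequality gives (10) for a suitable $\delta$. Summing over the cubes,

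$$\mathrm E\,\nu(G_j)\ge c\,2^{jn}\cdot2^{j(2-n)}\theta_j\cdot4^{-j}/\theta_j=c.\qquad\square$$

The next two lemmas are deterministic. Fix $\delta$ as in Lemma 5 and a bounded open set $O$. Let $G_j^O$ be the union of the good cubes of level $j$ contained in $O$.

**Lemma 6.** *For $2\le j_0\le j_1$ there is $v\in C_c^\infty(O)$ with $|v|\le1$, $|\nabla v|\le1$, $\|\nabla^2v\|\le2^{j_1}$ and*

$$T(v)\ge c\sum_{j=j_0}^{j_1}\theta_j\,\nu(G_j^O).$$

*Proof.* For $p$ in the open unit ball of $\mathbb R^n$, put $d(p)=1-|p|^2$ and $\Psi(p)=-\log d(p)$. Direct calculation gives

$$\Psi\ge0,\qquad\|\nabla^2\Psi\|\le\frac4{d^2},\qquad |(1,-\nabla\Psi)|=\frac{1+|p|^2}{d}\ge\frac1d. \tag{12}$$

We increase the functional

$$\mathcal E(v)=T(v)-\int\Psi(\nabla v)\,d\nu$$

one level at a time. Let $\varepsilon>0$ be a small constant and $\varepsilon_j=\varepsilon\sqrt{\theta_j}$. For $j\ge2$ we have $2^{j-1}\varepsilon_{j-1}\le\frac34\,2^j\varepsilon_j$.

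Start from $v_{j_0-1}=0$ and set $v_j=v_{j-1}+\sum_H\varphi_{H,a_H}$, summing over the good cubes $H\subset O$ of level $j$. To define $a_H$, let $p_H=\nabla v_{j-1}(x_H)$ and $d_H=d(p_H)$. Then $a_H$ is a maximizer of $(1,-\nabla\Psi(p_H))\cdot A_Ha$ over $|a|=\varepsilon_jd_H$. By (10) and (12),

$$T(\varphi_{H,a_H})-\nabla\Psi(p_H)\cdot\nu(\nabla\varphi_{H,a_H})\ge\varepsilon_j\,\sigma(A_H)\ge\varepsilon\delta\,\theta_j\,\nu(H). \tag{13}$$

This gain does not deteriorate as $p_H$ approaches the unit sphere.

We prove by induction that, everywhere,

$$d_j:=d(\nabla v_j)>0,\qquad\|\nabla^2v_j\|\le5\cdot2^j\varepsilon_j\,d_j. \tag{14}$$

Assume this for $j-1$. Outside the cubes used at level $j$ nothing changes, and (14) is inherited. The induction hypothesis also gives $|\nabla\log d_{j-1}|\le8\cdot2^j\varepsilon_j$. On a cube $H$ used at level $j$ we therefore have

$$d_{j-1}=(1+O(\varepsilon))\,d_H,\qquad|\nabla v_{j-1}-p_H|\le C\varepsilon_jd_H.$$

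The added function has gradient at most $\varepsilon_jd_H$ and Hessian at most $2^j\varepsilon_jd_H$. So on $H$ both $\nabla v_{j-1}$ and $\nabla v_j$ lie in a ball of radius $C\varepsilon_jd_H$ about $p_H$, and on this ball $d=(1+O(\varepsilon))d_H>0$. It follows that

$$\|\nabla^2v_j\|\le\big(\tfrac{15}4+1\big)(1+O(\varepsilon))\,2^j\varepsilon_j\,d_j,$$

which gives (14) if $\varepsilon$ is small.

On the same ball, (12) gives $|\nabla\Psi-\nabla\Psi(p_H)|\le C\varepsilon_j/d_H$. Hence, on $H$,

$$\Psi(\nabla v_j)-\Psi(\nabla v_{j-1})\le\nabla\Psi(p_H)\cdot\nabla\varphi_{H,a_H}+C\varepsilon^2\theta_j.$$

Integrating against $\nu$ and using (13),

$$\mathcal E(v_j)-\mathcal E(v_{j-1})\ge(\varepsilon\delta-C\varepsilon^2)\,\theta_j\,\nu(G_j^O).$$

Fix $\varepsilon\le1/5$ so small that (14) holds and $C\varepsilon\le\delta/2$. Take $v=v_{j_1}$. The lower bound follows from $T(v)\ge\mathcal E(v)$ and $\mathcal E(0)=0$. The derivative bounds follow from (14), and $|v|\le\varepsilon\sum_j2^{-j}\le1$. □

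**Lemma 7.** *For every modulus $\omega$,*

$$\sup\{T(v):v\in C_c^\infty(O),\ \|v\|_\omega\le1\}\ge c\Big(\sum_{j\ge2}\theta_j\,\omega_j\,\nu(G_j^O)-2\Big).$$

*Proof.* Fix $J$ and split $\{2,\dots,J\}$ into the intervals $E_i=\{j:2^{-i-1}<\omega_j\le2^{-i}\}$, $i\ge0$. Since $\omega_{j+1}\ge\omega_j/2$, the nonempty intervals have consecutive indices. Discard those with only one element. They contribute at most $\sum_i2^{-i}\le2$ to the series.

For each remaining interval let $l_i=\max E_i$, and let $v^{(i)}$ be given by Lemma 6 for the levels in $E_i$. Put $v=\sum_i2^{-i}v^{(i)}$. Then

$$T(v)\ge c\Big(\sum_{j=2}^J\theta_j\,\omega_j\,\nu(G_j^O)-2\Big).$$

It remains to bound $\|v\|_\omega$ independently of $J$. Clearly $|v|\le2$ and $|\nabla v|\le2$. For $r=|x-y|$,

$$|\nabla v(x)-\nabla v(y)|\le\sum_i2^{-i}\min(2,2^{l_i}r).$$

If $2^{-l_i}\le r$, then $2^{-i}\le2\omega(r)$, so these terms sum to at most $8\omega(r)$. If $2^{-l_i}>r$, then

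$$2^{l_i-i}r\le2\,\omega(2^{-l_i})\,2^{l_i}r\le2\omega(r).$$

The quantity $l_i-i$ strictly increases from one retained interval to the next, because retained intervals have at least two elements and none between them is empty. So the terms of the second kind sum to at most $4\omega(r)$. Hence $\|v\|_\omega\le16$. □

*Proof of Theorem 2.* The upper bound in (8) is Lemma 4. For the lower bound we may take $B(0)=0$. Apply Lemma 7 with $O$ containing all the cubes met by the path. Lemma 5 then gives $\mathrm E\|T\|\ge c\,I(\omega)-C$. The constant field $e_1$ gives $\mathrm E\|T\|\ge c$, and the two bounds combine to give (8).

*Part 1.* Each $T_t$ is a norm limit of finite combinations of coefficient functionals. The norms $\|T_t-T_s\|$ are therefore suprema over a fixed countable family of fields. They are thus the essential suprema of the Itô integrals over the unit ball. That ball is translation invariant, so their laws do not depend on $B(0)$. Put $\tau_0=0$ and

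$$\tau_{i+1}=\inf\{t>\tau_i:\|T_t-T_{\tau_i}\|\ge1\}\wedge(\tau_i+1).$$

The gaps are independent and identically distributed by the strong Markov property, and positive by Lemma 4. For $a>0$,

$$\mathrm P(\|T\|>i)\le\mathrm P(\tau_i<1)\le e^a\big(\mathrm Ee^{-a\tau_1}\big)^i.$$

Since $\mathrm Ee^{-a\tau_1}\to0$ as $a\to\infty$, all exponential moments are finite.

*Part 2.* Let $\mathcal R$ be the union of the open sets $O$ for which $T$ is bounded on $\{u\in C_c^\infty(O):\|u\|_\omega\le1\}$. Multiplication by a smooth cutoff is bounded in the norm (2). By a partition of unity, $T$ is then bounded in this sense on every bounded open set whose closure lies in $\mathcal R$. Define

$$\Gamma_J=\frac{\sum_{j=2}^J\theta_j\omega_j\,\nu(G_j)}{\sum_{j=2}^J\theta_j\omega_j}\in[0,1].$$

The denominator diverges, so Lemma 5 and Fatou's lemma give $\mathrm E\limsup_J\Gamma_J\ge c$.

Let $F\subset\mathcal R$ be compact, and take a bounded open set $O\supset F$ with closure in $\mathcal R$. Lemma 7 shows that $\sum_j\theta_j\omega_j\nu(G_j^O)<\infty$. For large $j$ we also have $\nu(G_j)\le\nu(G_j^O)+1-\nu(F)$. Exhausting $\mathcal R$ by compact sets gives $\limsup_J\Gamma_J\le1-\nu(\mathcal R)$. Hence

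$$\int_0^1\mathrm P(B(t)\in\mathcal R)\,dt=\mathrm E\,\nu(\mathcal R)\le1-c. \tag{15}$$

Fix $t\in(0,1)$ and a small $s>0$. Points are polar for $n\ge2$, so almost surely the path outside $(t-s,t+s)$ keeps a positive distance from $B(t)$. The event $\{B(t)\in\mathcal R\}$ is therefore unchanged, up to a null set, if $T$ is replaced by $T_{t+s}-T_{t-s}$. By translation invariance it then depends only on the increments of $B$ in $[t-s,t+s]$.

Thus it is a germ event of the $2n$-dimensional Brownian motion $r\mapsto(B(t+r)-B(t),\,B(t-r)-B(t))$. Its probability does not depend on $t$, and it is $0$ or $1$ by Blumenthal's law. By (15) it is $0$. So $\nu(\mathcal R)=0$ almost surely. Since $\mathcal R$ is open, the path does not meet it. □

*Proof of Theorem 3.* *Part 1.* There are finitely many possible segments, and $\|T\|<\infty$ almost surely for each. By (3), their log-weights change by $O(\|u\|_\omega)$. In the run with $u=0$, almost surely no $U_k^{(i)}$ equals a partial sum of the normalized weights. Induction on $k$ shows that a sufficiently small $u$ changes no resampling decision.

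*Part 2.* Put $Y=\exp\big(K\|T\|+K\|f\|_\infty(t_k-t_{k-1})\big)$. By (3), $dQ_x^u/dQ_x^0\le Y$ throughout the ball. As $f$ is bounded, the density of $Q_x^0$ with respect to Wiener measure has a second moment bounded in $x$. Theorem 2 and the Cauchy–Schwarz inequality give $\sup_xQ_x^0(Y)<\infty$. Following [13], define $d\Pi_x=Y\,dQ_x^0/Q_x^0(Y)$. Then

$$\frac{dQ_x^u}{d\Pi_x}\le\sup_xQ_x^0(Y).$$

The measure $\Pi_x$ is equivalent to Wiener measure. By martingale representation, its density is the stochastic exponential of $\int g_t\cdot dS$ for a predictable $g_t$. Girsanov's theorem identifies $\Pi_x$ as the law of a solution of $dS=g_t\,dt+dB$, and $dQ_x^u/d\Pi_x$ as $z_k(u)$.

*Part 3.* Fix $\mathbf i$. Let $(k,i)$ denote the segment on the $k$th interval that is driven by $B^{(i)}$ and starts from $S^{\mathbf i}(t_{k-1})$, or from $x_0^{(i)}$ if $k=1$. Let $m_k$ be the position of segment $(k,i_k)$ at the middle of its interval.

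Almost surely $m_k$ lies on no other of these $MN$ segments. Indeed, the other segments of steps up to $k$ have ranges of Lebesgue measure zero, and $m_k$ has a density given them. A later segment almost surely starts away from $m_k$, and it misses $m_k$ because points are polar.

Choose disjoint balls $O_k\ni m_k$, each meeting only its own segment. By Theorem 2 there are $u_k\in C_c^\infty(O_k)$ with $\|u_k\|_\omega\le\varepsilon/M$ for which $T(u_k)$ along $(k,i_k)$ is as large as we wish. Let $u=\sum_ku_k$. By (3), this makes the positive weights of the segments $(k,i_k)$ arbitrarily large and leaves the other weights unchanged. Once they are large enough, every $U_k^{(i)}$ selects $i_k$. The assertion follows by induction on $k$.

*Part 4.* The part of $\Pi$ that is absolutely continuous with respect to $Q_x^0$ would have density at least $C^{-1}dQ_x^u/dQ_x^0$. This would hold almost surely for all $u$ in a countable $C^2$-dense subset of the class. By (3) and Theorem 2, the supremum over that subset is almost surely infinite, which is a contradiction. □

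## 5. EXAMPLE: ORNSTEIN–UHLENBECK MODEL

Let $n\ge2$ and $f(x)=g(x)=-ax$, with a Gaussian initial law and linear Gaussian measurements. Write $\eta_k^u$ for the exact filter with drift $f+u$, and $\eta_k^{N,u}$ for the empirical measure of the resampled particles.

For each fixed $u$, the difference $h=u$ is bounded. The moment condition of [3] then holds for every $p$, and the $L_p$ error is $O(N^{-1/2})$. By Pinsker's inequality, the exact filter moves by only $O(\|u\|_\infty)$ in total variation.

Nevertheless, the error is not small for all $u$ at once. Let $\phi$ be the indicator of a half-space with $\eta_k^0(\phi)=1/2$. A collapsed particle cloud gives $\phi$ the value $0$ or $1$. So if $I(\omega)=\infty$, Theorem 3 yields

$$\sup_{u\in C_c^\infty,\ \|u\|_\omega\le\varepsilon}\big|\eta_k^{N,u}(\phi)-\eta_k^u(\phi)\big|\ge\frac12$$

almost surely, for every $N$ and every $\varepsilon>0$. This covers the Lipschitz ball.

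## 6. EXAMPLE: BENEŠ MODEL

Let $n=1$ and $f=\tanh$, and consider a step of length $\tau$ from $x$ to $x'$. For a constant importance drift $b$, Itô's formula gives

$$z=\frac{\cosh x'}{\cosh x}\exp\Big(-b(x'-x)+\frac{(b^2-1)\tau}2\Big).$$

This is also the ratio of the transition densities. It is unbounded for every $b$, contrary to a remark in [3, Section 7]. The convergence asserted there is unaffected, since the moments of $z$ are bounded in $x$.

A Beneš process used as the importance process does give bounded weights, and it does so for a whole Lipschitz ball. The process

$$dS=\kappa\tanh\big(\kappa(S-x)\big)\,dt+dB$$

has density $\cosh(\kappa(x'-x))\,e^{-\kappa^2\tau/2}$ with respect to Wiener measure. For any time-independent $C^1$ drift with $|f|\le\kappa$ and $|f'|\le K$, Itô's formula bounds the density of the signal law by $e^{\kappa|x'-x|+K\tau/2}$. Hence $z\le2e^{(K+\kappa^2)\tau/2}$.

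Theorem 3 shows that this has no analogue for $n\ge2$. Take the drift with coordinates $\tanh x_i$. A common importance process with bounded weights for a ball around it exists in exactly the following cases, where $\gamma>0$.

| Order of $\omega(r)$ as $r\to0$ | $n=2$ | $n\ge3$ |
|---|---|---|
| $1$ (Lipschitz ball) | never | never |
| $(\log\log(1/r))^{-\gamma}$ | $\gamma>1$ | never |
| $(\log(1/r))^{-\gamma}$ | always | $\gamma>1$ |

## 7. CONCLUSION AND DISCUSSION

For a constant invertible diffusion matrix and $n\ge2$, the sum $I(\omega)$ decides whether Girsanov weights are bounded over a ball of drifts. It also decides whether the filter is stable under perturbations of the drift and, for bounded $f$, whether a common importance process with bounded weights exists. The plane differs because a square of side $2^{-j}$ that is visited at all is typically visited about $j$ times, and the contributions of these visits partly cancel.

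The importance process in Theorem 3 is shown to exist, but we give no efficient way to simulate it. The harmful perturbations depend on the simulated noise, so they concern drifts optimized against fixed random numbers rather than a fixed modelling error. The divergence is also slow. For a Lipschitz ball with second derivatives bounded by a large $R$, formula (8) with $\omega(r)=\min(Rr,1)$ gives $\mathrm E\|T\|\asymp\log R$ for $n\ge3$ and $\mathrm E\|T\|\asymp\log\log R$ for $n=2$. Time discretization and degenerate or state-dependent diffusion matrices are not treated here.
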